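# Minimax Rates for the Misranking Risk and a Linear Functional Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study ranking with $J$ ordered labels and positive misranking costs, without assuming that the conditional label distributions are stochastically ordered. The benchmark is the best of all ranking functions. For $\beta$-Hölder conditional probabilities, $\beta\ge1$, and inputs uniform on four disjoint cubes in $\mathbb R^d$, we determine the minimax excess risk from $m$ examples up to logarithmic factors.

If the skew-symmetric cost matrix has rank two, the usual low noise condition gives the regression rate $m^{-2\beta/(2\beta+d)}$. For every other cost matrix the rate under the same condition is only $m^{-\beta/(2\beta+d)}$. This includes the fraction of misranked pairs with $J\ge4$. If the vector of conditional probabilities has a bounded density and $d\ge J-1$, the exponent for these matrices improves to $\min\{1/2,\,2\beta/(2\beta+d)\}$. It is attained by a linear functional strategy, for which we make no claim of computational efficiency.

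*Keywords:* Ranking, Misranking risk, Minimax rate, Linear functional strategy, Regularization

## 1. Introduction

A ranking algorithm uses labeled examples to construct a function whose values put new inputs in order. Its quality is commonly reported as the fraction of pairs that it orders incorrectly.

Kriukova, Panasiuk, Pereverzyev and Tkachenko [1] showed that, for a pairwise least squares loss, regularized ranking converges as fast as regularized regression. They also brought to ranking the linear functional strategy (LFS) of Anderssen [2], which exploits the fact that linear functionals of an unknown function are easier to estimate than the function. Their experiments with movie ratings, however, are scored by misranked pairs. This raises the question of whether ranking keeps up with regression for that risk.

For two labels the answer is positive. Clémençon, Lugosi and Vayatis [3] found that a mild noise condition yields fast rates, and Clémençon and Robbiano [4] analyzed plug-in rules along the lines of [5]. Uematsu and Lee [6] showed that a ratio of two regression functions is optimal for three labels. Their formula extends to more labels under a condition on the costs, which amounts to the cost matrix having rank two.

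In general, pairwise preferences can form cycles. The statistical theory in [7, 8] excludes them by assuming that one ranking function is optimal for all binary subproblems. The computational obstacles caused by general preferences are known from [9, 10], and tournaments of low rank are studied in [11]. We know of no published minimax rates over smoothness classes when cycles are allowed.

In the present study we obtain such rates. Under the assumptions in the abstract, and for sufficiently large class constants, they are as follows up to logarithms (Theorem 12).

| Cost matrix | Low noise | Bounded density, $d\ge J-1$ |
|---|---|---|
| rank $2$ | $m^{-2\beta/(2\beta+d)}$ | $m^{-2\beta/(2\beta+d)}$ |
| rank $\ge4$ | $m^{-\beta/(2\beta+d)}$ | $m^{-2\beta/(2\beta+d)}+m^{-1/2}$ |

Thus the condition of [6] is exactly what separates fast from slow rates under low noise. For the fraction of misranked pairs, passing from three ratings to four halves the exponent, whatever the computing power.

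The last entry of the table calls for a new method. Even under a bounded density, an exactly optimal ranking for estimated probabilities can lose the first power of their error (Remark 3). We use the estimate only to generate candidates, and choose among them through linear functionals estimated from fresh labels. The error of the estimate then enters squared, for any marginal distribution (Theorem 7). A related second-order effect is familiar from the estimation of optimal treatment values [12]. The additional difficulty here is that the best position of an input depends on the positions of all other inputs.

Section 2 describes the setting and the strategy, and Section 3 analyzes the strategy. Section 4 contains the lower bounds. The minimax rates are collected in Section 5.

## 2. Problem Setting

Let $\rho$ be a distribution on $X\times\{1,\dots,J\}$, $J\ge2$, with marginal $\rho_X$. The training set $\mathbf z$ consists of $m$ independent examples. The vector $p(x)=(\rho(k|x))_{k=1}^J$ belongs to the probability simplex $\Delta$, whose vertices are $e_1,\dots,e_J$. We write $|\cdot|$ for the $\ell_1$ norm, and primes on random variables denote independent copies.

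Misranking labels $k<l$ costs $c_{kl}\in(0,1]$. Let $\Omega$ be the skew-symmetric matrix with $\Omega_{kl}=c_{kl}$ for $k<l$, and put $\omega(u,v)=u^T\Omega v$. Then $|\omega(u,v)|\le|u||v|$. With $z=e_J-e_1$ and $c_0=\min c_{kl}$ we also have

$$\omega(v,z)\ge c_0,\qquad v\in\Delta. \tag{1}$$

The rank of $\Omega$ is even. For unit costs it equals two exactly when $J\le3$. For costs proportional to $l-k$ it always equals two.

The misranking risk of $f:X\to\mathbb R$ is

$$\tfrac12\,\mathbb E\big[|\Omega_{yy'}|-\Omega_{yy'}\operatorname{sgn}(f(x')-f(x))\big].$$

For unit costs this is the probability of a misranked pair, with ties of $f$ between different labels counted as one half. Minimizing it means maximizing

$$Q(f)=\tfrac12\,\mathbb E\big[\omega(p(x),p(x'))\operatorname{sgn}(f(x')-f(x))\big].$$

The excess risk is $\mathcal E(f)=Q^*-Q(f)$, where $Q^*=\sup_fQ(f)$. If $\hat Q$ is defined with $\hat p:X\to\Delta$ in place of $p$, then

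$$|Q(f)-\hat Q(f)|\le\mathbb E|p(x)-\hat p(x)|. \tag{2}$$

We allow randomized $f$, with independent randomness at each evaluation. This does not increase $Q^*$. Indeed, by (2) we may assume that $p$ takes finitely many values. For each value, draw one score from the conditional law of $f$. Since $\omega(v,v)=0$, the resulting deterministic function has expected value of $Q$ equal to $Q(f)$. Note also that breaking ties at random does not change $Q(f)$.

### 2.1. Noise conditions

**Definition 1.** *The low noise condition* (N) *holds with constant $L$ if*

$$\rho_X\{x':|\omega(p(x),p(x'))|\le t\}\le Lt\qquad\text{for all }x\in X,\ t>0.$$

*The density condition* (D) *holds with constant $L$ if the law of $p(x)$ has a density bounded by $L$ with respect to the uniform distribution on $\Delta$.*

For $J=2$, (N) is the condition of [4] with exponent one. By (1), the function $\omega(p(x),\cdot)$ has slope at least $c_0$ in the direction $z$. Hence (D) implies (N) with a proportional constant.

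Below, $C$ and $c$ are positive constants that may change from line to line. They depend only on $\Omega$ and $L$ and, from Section 4 on, also on $d$ and $\beta$.

The following statement combines the ratio of [6] with a standard comparison argument.

**Proposition 1.** *Assume $\operatorname{rank}\Omega=2$ and* (N). *For any $\hat p:X\to\Delta$, the function $f=\omega(e_1,\hat p)/\omega(\hat p,z)$ satisfies $\mathcal E(f)\le8L\,\mathbb E|\hat p(x)-p(x)|^2$.*

*Proof.* We have

$$c_{1J}\,\omega(u,v)=\omega(e_1,v)\,\omega(u,z)-\omega(e_1,u)\,\omega(v,z),$$

because both sides are alternating forms on the plane $\mathbb R^J/\ker\Omega$ and agree at $(e_1,e_J)$. Thus $f(x')-f(x)$ has the sign of $\omega(\hat p(x),\hat p(x'))$.

Put $w=|\omega(p(x),p(x'))|$ and $\varepsilon=|\hat p(x)-p(x)|$. A wrong sign requires $w\le2\max\{\varepsilon,\varepsilon'\}$. Since $Q^*\le\frac12\mathbb Ew$, symmetry gives

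$$\mathcal E(f)\le2\,\mathbb E[2\varepsilon\,\mathbf 1\{w\le2\varepsilon\}]\le8L\,\mathbb E\varepsilon^2.\qquad\square$$

### 2.2. Ranking by a curve of linear combinations

Let $\mathcal B$ be the set of curves $b:[0,1]\to[-2,2]^J$ that have 3-Lipschitz coordinates and satisfy

$$\langle b(t)-b(s),z\rangle\ge c_0(t-s),\qquad s<t. \tag{3}$$

Put $H_b(v)=\max_t\langle b(t),v\rangle$, and let $f_b(v)$ be the smallest maximizing $t$.

Suppose that a pilot estimate $\hat p:X\to\Delta$ and a number $\sigma\in(0,1]$ are given. With $U$ uniform on $\Delta$ and independent of everything else, set

$$\tilde p=(1-\sigma)\hat p(x)+\sigma U.$$

Our candidates are the randomized ranking functions $f_b(\tilde p)$. Each scores an input by the index of the largest among a family of linear combinations of the estimated probabilities.

We identify a law $\nu$ of a pair (score, label) on $[0,1]\times\{1,\dots,J\}$ with an $\mathbb R^J$-valued measure on $[0,1]$. On such vector measures define the symmetric bilinear form

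$$Q(\nu,\nu')=\tfrac12\iint\operatorname{sgn}(t'-t)\,\omega(\nu(dt),\nu'(dt')),\qquad Q(\nu)=Q(\nu,\nu).$$

If $\nu$ is the law of $(f(x),y)$, then $Q(\nu)=Q(f)$. Let $\operatorname{pen}(\nu)$ be the 1-Wasserstein distance between the law of the score and the uniform law on $[0,1]$.

Take $n$ examples independent of $\hat p$, each with its own $U$. Let $\nu_b$ be the law of $(f_b(\tilde p),y)$ and $\hat\nu_b$ its empirical version.

**Definition 2.** *Let $\mathcal B_n\subset\mathcal B$ be a finite $1/n$-net in the uniform norm. The LFS ranking function is $f_{\mathbf z}=f_{\hat b}(\tilde p)$, where*

$$\hat b\in\operatorname*{argmax}_{b\in\mathcal B_n}\ \big\{Q(\hat\nu_b)-8\operatorname{pen}(\hat\nu_b)\big\}.$$

## 3. LFS for the misranking risk

### 3.1. Preliminaries

Let $\Phi$ be the set of curves $\phi:[0,1]\to[-1,1]^J$ with 1-Lipschitz coordinates, and put

$$W(\nu,\nu')=\sup_{\phi\in\Phi}\int\langle\phi,d(\nu-\nu')\rangle.$$

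The integrals $\int\langle\phi,d\nu_b\rangle=\mathbb E\langle\phi(f_b(\tilde p)),p(x)\rangle$ are linear functionals of the unknown $p$. The next proposition, an analogue of the Diaconis–Graham inequality [13], shows that they control the risk.

**Proposition 2.** *For any laws $\nu,\nu'$,*

$$|Q(\nu)-Q(\nu')|\le8W(\nu,\nu')+8\operatorname{pen}(\nu),\qquad|\operatorname{pen}(\nu)-\operatorname{pen}(\nu')|\le W(\nu,\nu').$$

*Proof.* The second bound is Kantorovich–Rubinstein duality.

For the first, suppose that the score is uniform under $\nu$. Give two pairs the distance $|t-s|$ if their labels agree, and the distance 1 otherwise. By the same duality, $\nu$ and $\nu'$ have a coupling whose distance $\varepsilon$ satisfies $\mathbb E\varepsilon\le W(\nu,\nu')$.

Take two independent copies of the coupling, with uniform scores $t,t'$. The integrands of $Q(\nu)$ and $Q(\nu')$ differ by at most 1, and they differ only if $|t-t'|\le2\max\{\varepsilon,\varepsilon'\}$. This event has probability at most $8\mathbb E\varepsilon$.

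For general $\nu$, replace the score by its quantile rank, breaking ties at random. This makes the score uniform, preserves $Q$, and moves $\nu$ by at most $\operatorname{pen}(\nu)$ in $W$. $\square$

**Proposition 3.** *There is an optimal randomized score $t$ that is uniform on $[0,1]$. Define the curve $a$ by*

$$\langle a(s),v\rangle=\mathbb E[\omega(v,p(x'))\operatorname{sgn}(t'-s)].$$

*Then $\langle a(t),p(x)\rangle=H_a(p(x))$ almost surely, and $a+\frac{c_0}2\phi\in\mathcal B$ for all $\phi\in\Phi$.*

*Proof.* Passing to quantile ranks, we may maximize $Q$ over couplings of the law of $p(x)$ with the uniform law. This set is weakly compact. The functional is continuous on it, because the event $t=t'$ has probability zero. So a maximizer exists.

Let $\nu^*$ be the law of $(t,y)$, and note that $2Q(\nu^*,\nu)=\int\langle a,d\nu\rangle$. Using the score $f_a(p(x))$ with probability $\varepsilon$, and $t$ otherwise, therefore changes $Q$ by

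$$\varepsilon\,\mathbb E\big[H_a(p(x))-\langle a(t),p(x)\rangle\big]+O(\varepsilon^2).$$

The integrand is nonnegative, so optimality forces it to vanish.

The coordinates of $a$ are bounded by 1 and are 2-Lipschitz. By (1), $a$ satisfies (3) with $2c_0$ in place of $c_0$. The last claim follows. $\square$

**Proposition 4.** *Let $b\in\mathcal B$ and $r,\eta,\gamma>0$.*

*(i) Under* (D), *with the supremum over all $w$ with $\sum_kw_k=0$, $|w|\le r$, and all subgradients $g$ of $H_b$ at $p=p(x)$,*

$$\mathbb E\sup_{w,g}\big[H_b(p+w)-H_b(p)-\langle g,w\rangle\big]\le Cr^2.$$

*(ii) Let $\ell_{b,\eta}(v)$ be the diameter of $\{s:\langle b(s),v\rangle\ge H_b(v)-2\eta\}$. The set $\{\ell_{b,\eta}\ge\gamma\}$ meets every line parallel to $z$ in a set of length at most $C\eta/\gamma^2$.*

*Proof.* Put $D_w(v)=H_b(v+w)+H_b(v-w)-2H_b(v)\ge0$. The function $s\mapsto H_b(v+se)$ is convex, and its slope increases by at most $4|e|$ in total. Hence

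$$\int_{\mathbb R}D_{re}(v+se)\,ds\le4|e|r^2. \tag{4}$$

(i) The bracket is nonnegative and convex in $w$. It is therefore largest at a vertex $w=r(e_k-e_l)/2$, where it is at most $D_w(p)$. Sum over the vertices and use (4), (D) and Fubini's theorem.

(ii) If $\ell_{b,\eta}(v)\ge\gamma$, bound $H_b(v\pm rz)$ from below using the two extreme admissible values of $s$. By (3), $D_{rz}(v)\ge rc_0\gamma-4\eta$. Take $r=8\eta/(c_0\gamma)$ and apply Markov's inequality to (4). $\square$

### 3.2. Approximation and estimation

In this subsection we assume (D) and that the pilot satisfies

$$\mathbb E\big(|\hat p(x)-p(x)|-\sigma\big)_+\le\sigma^2. \tag{5}$$

Applying the optimal curve $a$ to $\tilde p$ gives each input an almost optimal position, provided that the other inputs stay in place. But all inputs move together, and their interaction must also be controlled. For this purpose we correct the curve by a Lagrange multiplier.

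**Proposition 5.** *There is $b\in\mathcal B$ with $Q(\nu_b)\ge Q^*-C\sigma^2$ and $\operatorname{pen}(\nu_b)\le C\sigma^2$.*

*Proof.* Take $t,a,\nu^*$ from Proposition 3, and write $p=p(x)$, $H=H_a$.

*Step 1.* Since $|\tilde p-\hat p|\le2\sigma$, condition (5) gives

$$\mathbb E(|\tilde p-p|-3\sigma)_+\le\sigma^2,\qquad\mathbb E|\tilde p-p|\le4\sigma.$$

The vector $a(t)$ is a subgradient of $H$ at $p$, and the function $B(w)=H(p+w)-H(p)-\langle a(t),w\rangle$ is 2-Lipschitz. Proposition 4(i) with $r=3\sigma$ and $r=6\sigma$ thus yields

$$\mathbb EB(\tilde p-p)+\mathbb EB(2\tilde p-2p)\le C\sigma^2. \tag{6}$$

*Step 2.* Put $\kappa=c_0/2$. Let $\phi_0$ minimize

$$\mathbb EH_{a+\kappa\phi}(\tilde p)-\kappa\,\mathbb E\langle\phi(t),\tilde p\rangle$$

over the compact convex set $\Phi$. Set $b=a+\kappa\phi_0$ and $\tau=f_b(\tilde p)$.

By (3), two distinct maximizers at $v$ make $H_b$ nondifferentiable at $v$ in the direction $z$. Since $\tilde p$ has a density, the maximizer $\tau$ is almost surely unique. We may therefore take directional derivatives under the expectation. The optimality condition says that $\phi_0$ minimizes over $\Phi$ the linear functional

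$$\Lambda(\phi)=\mathbb E\langle\phi(\tau)-\phi(t),\tilde p\rangle.$$

Let $\tilde\nu$ and $\tilde\nu^*$ be the laws of $\tau$ and $t$, each paired with a label drawn from $\tilde p$. Put $D=W(\tilde\nu,\tilde\nu^*)$. As $\Phi=-\Phi$, we have $\Lambda(\phi_0)=-D$. The inequality $\mathbb E\langle b(\tau)-b(t),\tilde p\rangle\ge0$ now reads

$$\mathbb E\big[H(\tilde p)-\langle a(\tau),\tilde p\rangle\big]+\kappa D\le\mathbb EB(\tilde p-p)\le C\sigma^2. \tag{7}$$

Both terms on the left are nonnegative. In particular, $\operatorname{pen}(\nu_b)=\operatorname{pen}(\tilde\nu)\le D\le C\sigma^2$.

*Step 3.* By bilinearity,

$$Q(\nu_b)-Q^*=-\mathbb Eg(p)+Q(\nu_b-\nu^*),\qquad g=H-\langle a(\tau),\cdot\rangle\ge0.$$

For the first term we have

$$
\begin{aligned}
g(p)&\le g(p)+g(2\tilde p-p)\\
&=2g(\tilde p)+H(p)+H(2\tilde p-p)-2H(\tilde p)\\
&\le2g(\tilde p)+B(2\tilde p-2p).
\end{aligned}
$$

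Hence $\mathbb Eg(p)\le C\sigma^2$ by (6) and (7).

*Step 4.* Write $\nu_b-\nu^*=N+R$ with $N=\tilde\nu-\tilde\nu^*$. The total variation of $R$ is at most $2\mathbb E|\tilde p-p|\le8\sigma$, so $|Q(R)|\le C\sigma^2$.

Next,

$$Q(N)=Q(\tilde\nu)-Q(\tilde\nu^*)-2Q(\tilde\nu^*,N).$$

The score is uniform under $\tilde\nu^*$, so $2Q(\tilde\nu^*,\cdot)$ is integration against a curve in $2\Phi$. Together with Proposition 2 this gives $|Q(N)|\le10D$.

Finally, bound $\operatorname{sgn}(\cdot-s)$ from above and below by $[-1,1]$-valued, $(2/\varepsilon)$-Lipschitz functions. Each can be chosen to differ from it only on an interval of length $\varepsilon$. For every coordinate $k$ and $\varepsilon\le2$ we obtain

$$\Big|\int\operatorname{sgn}(t-s)\,N_k(dt)\Big|\le2D/\varepsilon+2\varepsilon.$$

Optimizing over $\varepsilon$ gives $|Q(N,R)|\le C\sqrt D\,\sigma\le C\sigma^2$. Thus $|Q(\nu_b-\nu^*)|\le C\sigma^2$. $\square$

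**Proposition 6.** *For $n\ge2$,*

$$\mathbb E\max_{b\in\mathcal B_n}W(\nu_b,\hat\nu_b)\le Cn^{-1/2}\log^{3/2}n.$$

*Moreover, $W(\nu_b,\nu_{b'})\le C\|b-b'\|_\infty^{1/2}$ for all $b,b'\in\mathcal B$.*

*Proof.* We first show that

$$\mathbb P\{\ell_{b,\eta}(\tilde p)\ge\gamma\}\le C\eta/\gamma^2. \tag{8}$$

Given $x$, the vector $\tilde p$ is uniform on a translate of $\sigma\Delta$. On the event $|\hat p-p|\le2\sigma$ we have $|\tilde p-p|\le4\sigma$. The corresponding part of the law of $\tilde p$ has at each $v$ a density at most

$$\sigma^{-(J-1)}\,\mathbb P\{|p-v|\le4\sigma\}\le C.$$

By Proposition 4(ii), this part contributes at most $C\eta/\gamma^2$ to (8).

The opposite event has probability at most $\sigma$ by (5). For each $x$, Proposition 4(ii) and Fubini's theorem bound the conditional probability by $C\eta/(\sigma\gamma^2)$. This proves (8).

Integrating (8), we get for $\eta\le1$

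$$\mathbb E\ell_{b,\eta}(\tilde p)\le C\sqrt\eta,\qquad\mathbb E\ell_{b,\eta}(\tilde p)^2\le C\eta\log(e/\eta).$$

If $\|b-b'\|_\infty\le\eta$, then $|f_b-f_{b'}|\le\ell_{b,\eta}$ on $\Delta$. This proves the second claim.

For the first claim, consider the class $\mathcal F$ of functions $(\tilde p,y)\mapsto\phi_y(f_b(\tilde p))$ with $\phi\in\Phi$, $b\in\mathcal B$. Both sets of curves have $\eta$-nets of cardinality $e^{C/\eta}$ [14]. As $\phi$ and $b$ run through these nets, the brackets

$$\phi_y(f_b(\tilde p))\pm\big(\eta+\ell_{b,\eta}(\tilde p)\big)$$

cover $\mathcal F$. The $L_2$ bracketing entropy of $\mathcal F$ at scale $\varepsilon$ is therefore $\mathcal H(\varepsilon)\le C\varepsilon^{-2}\log(e/\varepsilon)$.

For a class bounded by 1, the bracketing inequality ([15], Theorem 5.11, with its tail integrated) bounds the expected uniform deviation of the sample means by

$$Cn^{-1/2}\Big(1+\int_{n^{-1/2}}^1\sqrt{\mathcal H(\varepsilon)}\,d\varepsilon\Big).$$

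Here this is at most $Cn^{-1/2}\log^{3/2}n$. $\square$

**Theorem 7.** *Assume* (D), *and let the fixed pilot $\hat p$ and the parameter $\sigma$ satisfy* (5). *Then, for every marginal $\rho_X$ and $n\ge2$, the LFS ranking function satisfies*

$$\mathbb E\,\mathcal E(f_{\mathbf z})\le C\big(\sigma^2+n^{-1/2}\log^{3/2}n\big).$$

*Proof.* Take $b$ from Proposition 5 and $b'\in\mathcal B_n$ within $1/n$ of it. Let $Z$ be the maximum in Proposition 6, so that $W(\nu_b,\hat\nu_{b'})\le Z+Cn^{-1/2}$. By Proposition 2 and the definition of $\hat b$,

$$
\begin{aligned}
Q(\nu_{\hat b})&\ge Q(\hat\nu_{\hat b})-8\operatorname{pen}(\hat\nu_{\hat b})-8Z\\
&\ge Q(\hat\nu_{b'})-8\operatorname{pen}(\hat\nu_{b'})-8Z\\
&\ge Q(\nu_b)-16\operatorname{pen}(\nu_b)-24Z-Cn^{-1/2}.
\end{aligned}
$$

Propositions 5 and 6 complete the proof. $\square$

**Remark 1.** Condition (5) holds if the uniform error of $\hat p$ is at most $\sigma$. Since $(s-\sigma)_+\le s^2/(4\sigma)$, it also holds with $\sigma=\varepsilon^{2/3}$ if $\mathbb E|\hat p-p|^2\le\varepsilon^2\le1$.

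For example, suppose that the functions $p_k$ satisfy a source condition with index function $t^r$ for the regression operator in an RKHS. A regularization of qualification at least $r+\frac12$ gives $\varepsilon=O(m^{-(2r+1)/(4r+4)})$ at any fixed confidence level [16]. Under (D), Theorem 7 turns this into an excess risk of order

$$m^{-(2r+1)/(3r+3)}+m^{-1/2}\log^{3/2}m.$$

For $r\ge1$ the second term dominates, with no assumption on the capacity of the kernel.

## 4. Lower bounds

From now on $X$ is a union of four disjoint unit cubes in $\mathbb R^d$, and $\rho_X$ is uniform and known. We write $x=(i,u)$ with $i\in\{1,2,3,4\}$ and $u\in[0,1]^d$.

Fix $\beta\ge1$. Let $\mathcal P_N$ consist of the distributions that satisfy (N) with constant $L$ and for which each $p_k$ has $\beta$-Hölder norm at most $L$ on each cube. Define $\mathcal P_D$ in the same way with (D). We assume $L\ge L_0(\Omega,d,\beta)$ and that $m$ is large. The minimax risk is

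$$\mathcal R_m(\mathcal P)=\inf_{f_{\mathbf z}}\sup_{\rho\in\mathcal P}\mathbb E\,\mathcal E(f_{\mathbf z}).$$

The testing arguments below are variants of the methods of Assouad and Le Cam [17].

### 4.1. Coordinates on four labels

Suppose $\operatorname{rank}\Omega\ge4$. Then some principal $4\times4$ submatrix is nonsingular. Otherwise the vanishing Pfaffians would give $c_{1J}\Omega_{kl}=\Omega_{1l}\Omega_{kJ}-\Omega_{1k}\Omega_{lJ}$ for all $k,l$, and the rank would be two.

Restrict $\omega$ to these four labels, and let $p_0$ be the uniform distribution on them. Choose $z_1$ such that $\omega(v,z_1)=\sum_kv_k$ for all $v\in\mathbb R^4$. Then $\omega(p_0,z_1)=1$, and the $\omega$-orthogonal complement of $p_0,z_1$ has a basis $z_2,z_3$ with $\omega(z_2,z_3)=1$. Each $z_j$ has coordinate sum $\omega(z_j,z_1)=0$.

For $q\in\mathbb R^3$ put $P(q)=p_0+\lambda^2q_1z_1+\lambda q_2z_2+\lambda q_3z_3$. Then

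$$\omega(P(q),P(q'))=\lambda^2[q,q'],\qquad[q,q']=q_1'-q_1+q_2q_3'-q_3q_2'.$$

Only a fixed bounded set of vectors $q$ will be used. We fix $\lambda$ so small that on this set $P(q)\in\Delta$ and its four active coordinates are at least $1/8$.

### 4.2. The low noise condition

We construct a distribution with few near ties between pairs, in which half of the inputs nevertheless have two equally good positions. Put $\mu=1/64$, $k=1+2\mu$, $s=u_1$, and

$$W_-(s)=(10\mu-ks,\,-k,\,-10),\qquad W_+(s)=(10\mu+s,\,1,\,-10),\qquad M(s)=(0,\,\mu,\,s).$$

Let $q(x)$ be $W_-(s)$ on the first cube, $W_+(s)$ on the second, and $M(s)$ on the other two. Set $p=P(q)$. We call the points of the first two cubes *walls* and the remaining points *movers*. Direct calculation gives

$$
\begin{gathered}
{}[W_-(r),W_-(s)]=[W_-(r),M(s)]=k(r-s),\\
[W_+(r),W_+(s)]=[W_+(r),M(s)]=s-r,\\
[M(r),M(s)]=\mu(s-r),\\
[W_-(r),W_+(s)]=s+kr+10(k+1)\ge20.
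\end{gathered}\tag{9}
$$

**Proposition 8.** *Let $\chi$ equal $-1$ on the first cube and $+1$ on the second, and let it be any measurable choice of signs on the movers. Then $f_\chi=\chi s$ is optimal.*

*Proof.* Rescale so that each cube has mass one, and drop the factor $\lambda^2$. We call $\chi(x)$ the side of $x$.

The order of a pair under $f_\chi$ is determined by the side of the point with larger $s$. The coefficient of the side of a mover in $Q(f_\chi)$ is therefore

$$\int_0^s\big(k(r-s)+(s-r)+2\mu(s-r)\big)\,dr=0.$$

So all $f_\chi$, including those with randomized $\chi$, have the same value of $Q$.

Now take any $f$. Regard its auxiliary randomness as part of the input, and pass to quantile ranks so that its law has no atoms. Choose a threshold such that the mass of $W_-$ above it equals the mass of $W_+$ below it. Give the movers below the threshold the side $-1$, and the others the side $+1$.

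Call a pair *inverted* if $f$ and $f_\chi$ order it differently. Then $\frac12(Q(f_\chi)-Q(f))$ is the integral of $[q(x),q(x')]$ over inverted pairs with $f_\chi(x)<f_\chi(x')$.

Let $I$ be the mass of inverted pairs of walls from opposite sides. For a mover $x$, let $\iota(x)$ be the mass of walls on its own side that are inverted with it. Let $S$ be the integral of $\iota^2$ over the movers. We use (9) to bound four kinds of contributions.

*Two walls.* Pairs on the same side contribute nonnegatively. The other pairs contribute at least $20I$.

*A mover and a wall on its own side.* The integrand is at least $|r-s|$. The integral of $|r-s|$ over a set of measure $\iota$ is at least $\iota^2/4$. The total is at least $S/4$.

*Two movers.* An inverted pair lies on one side, and every wall of that side between the two movers is inverted with one of them. Hence $|s-s'|\le2\max\{\iota(x),\iota(x')\}$. The movers have density 2 in $s$, so the total is at least $-8\mu S=-S/8$.

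*A mover and a wall on the opposite side.* Consider a mover $x$ on side $-1$; the other case is symmetric. Let $v$ be the mass of $W_+$ that $f$ puts below $x$, and $w$ the mass of $W_-$ that it puts above $x$. The choice of the threshold gives $v\le w$, and therefore $v^2\le vw\le I$. Also $s\le w+\iota(x)$. On either side the integrand is at least $-2s$, and

$$2sv\le2I+2v\,\iota(x)\le2I+8v^2+\iota(x)^2/8\le10I+\iota(x)^2/8.$$

Integration over the movers gives a total of at least $-20I-S/8$.

The four lower bounds add up to zero. Thus $Q(f)\le Q(f_\chi)$. $\square$

**Theorem 9.** *If $\operatorname{rank}\Omega\ge4$, then $\mathcal R_m(\mathcal P_N)\ge c\,m^{-\beta/(2\beta+d)}$.*

*Proof.* Divide $[0,1]^d$ into cells of side $h=1/\lceil m^{1/(2\beta+d)}\rceil$. Let $\psi_j$ be the rescaled copy, supported in cell $j$, of a fixed nonzero smooth bump with values in $[0,1]$. For independent uniform signs $\xi_j$ and $\delta=\kappa h^\beta$ put

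$$\theta(3,u)=-\theta(4,u)=\delta\sum_j\xi_j\psi_j(u),$$

and let $\theta=0$ on the walls. Add $\theta$ to the first coordinate of $q$.

For a small constant $\kappa$, the Hölder norms stay bounded and $|\partial\theta/\partial u_1|\le\mu/2$. By (9), the derivative of $[q(x),q(x')]$ in $u_1'$ then has a constant sign on each cube and modulus at least $\mu/2$. So (N) holds, and the perturbed distributions belong to $\mathcal P_N$.

Let $Q_\xi$ and $Q_0$ be the perturbed and unperturbed functionals. They satisfy

$$Q_\xi(f)=Q_0(f)+\lambda^2\,\mathbb E\big[\theta(x)\operatorname{sgn}(f(x)-f(x'))\big].$$

Choose $\chi(3,u)=-\chi(4,u)=\xi_j$ on cell $j$. Then $f_\chi(x)$ is uniform on $[-1,1]$, and Proposition 8 gives

$$Q_\xi^*\ge Q_0^*+\lambda^2\,\mathbb E[|\theta|s]\ge Q_0^*+c_1\lambda^2\delta,$$

where $c_1>0$ does not depend on $\kappa$. For any learner, on the other hand,

$$\mathbb EQ_\xi(f_{\mathbf z})\le Q_0^*+\lambda^2\delta\max_j\mathbb E\big|\mathbb E[\xi_j|\mathbf z]\big|.$$

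The last expectation is at most the largest total variation distance between two laws of $\mathbf z$ that differ only in $\xi_j$. By Pinsker's inequality this is at most $C(m\delta^2h^d)^{1/2}\le C\kappa$. It remains to choose $\kappa$ with $C\kappa\le c_1/2$. $\square$

**Remark 2.** The comparison argument of Proposition 1 shows that, for every $\Omega$, the pairwise rule $\operatorname{sgn}\omega(\hat p(x),\hat p(x'))$ is within $8L\,\mathbb E|\hat p-p|^2$ of the best pairwise rule. The slow rate in Theorem 9 is thus caused by the requirement that the comparisons come from one ranking function.

### 4.3. The density condition

**Proposition 10.** *If $\operatorname{rank}\Omega\ge4$ and $d\ge J-1$, then $\mathcal R_m(\mathcal P_D)\ge c\,m^{-1/2}$.*

*Proof.* Let $g$ be the skew-symmetric $4\times4$ matrix with

$$g_{12}=g_{34}=2,\qquad g_{23}=g_{41}=1,\qquad g_{13}=g_{24}=0.$$

There are $q^1,\dots,q^4$ with $[q^i,q^j]=g_{ij}$. Indeed, take $q^i_1=g_{1i}$. The remainder $g_{ij}-q_1^j+q_1^i$ is skew-symmetric with zero first row, so it has rank at most two.

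Let $\zeta(u)$ be an injective affine function of $(u_1,\dots,u_{J-1})$ with values in $\Delta$. For $|\theta|\le\theta_0$ put

$$p_\theta(i,u)=(1-\varepsilon)P(q^i)+\varepsilon\zeta(u)+\theta\lambda^2\,\mathbf 1\{i\ge3\}\,z_1.$$

We first fix $\theta_0$ small, and then $\varepsilon$ small compared with $\lambda^2\theta_0$. These distributions lie in $\mathcal P_D$ when $L$ is large. Since $\omega(z_1,z_1)=0$, the functional $Q_\theta(f)$ is affine in $\theta$.

Draw one point from each cube independently and order the four points by $f$, breaking ties at random. By (2), $Q_\theta(f)$ is within $2\varepsilon$ of $\frac{\lambda^2}{16}\mathbb EF_\theta$, where

$$F_\theta=\sum_{i\text{ before }j}\big(g_{ij}+\theta\,\mathbf 1\{j\ge3\}-\theta\,\mathbf 1\{i\ge3\}\big).$$

The slopes of these two expressions in $\theta$ differ by $O(\varepsilon)$. For the orders $A=(1,2,3,4)$ and $B=(3,4,1,2)$ we have $F_\theta=4+4\theta$ and $F_\theta=4-4\theta$. Every other order has $F_0\le2$ and slope in $[-4,4]$.

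Let $\pi_A,\pi_B,\pi_o$ be the probabilities of $A$, of $B$, and of the other orders. Take two independent quadruples and pass from one to the other by replacing one point at a time. A single replacement cannot turn $A$ into $B$. Each of the three intermediate quadruples has the original law, so

$$\pi_A\pi_B\le3\pi_o. \tag{10}$$

Let $V_A(\theta)$ and $V_B(\theta)$ be the suprema of $Q_\theta(f)$ over $f$ with $\pi_A\ge\pi_B$ and with $\pi_A<\pi_B$, respectively. Both are continuous. At $\theta_0$, the second class has $\mathbb EF_\theta\le4$, while the first attains $4+4\theta_0$. So $V_A(\theta_0)>V_B(\theta_0)$, and the reverse holds at $-\theta_0$. Hence $V_A=V_B=Q^*_{\theta_*}$ at some interior point $\theta_*$.

Every $f$ that is sufficiently close to optimal at $\theta_*$ has $\pi_o\le3\theta_0$. By (10) it also has $\min\{\pi_A,\pi_B\}\le3\sqrt{\theta_0}$. For small $\theta_0$, its slope is therefore at least $\lambda^2/8$ in the first class and at most $-\lambda^2/8$ in the second.

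It follows that $Q^*_{\theta_*\pm\delta}\ge Q^*_{\theta_*}+\lambda^2\delta/8$ for small $\delta>0$. Since $Q_\theta(f)$ is affine, every $f$ satisfies

$$\mathcal E_{\theta_*+\delta}(f)+\mathcal E_{\theta_*-\delta}(f)\ge\lambda^2\delta/4. \tag{11}$$

The two laws of $\mathbf z$ have total variation distance at most $C\delta\sqrt m$. Choose $\delta=cm^{-1/2}$ so that this is at most $1/2$, and integrate (11) against the minimum of the two laws. $\square$

**Remark 3.** By (11), an optimal ranking function for $p_{\theta_*-\delta}$ has excess risk at least $c\delta$ under $p_{\theta_*+\delta}$. These two functions are uniformly $O(\delta)$ apart. Hence plugging in a pilot cannot give the term $\sigma^2$ of Theorem 7 under the assumptions of that theorem.

**Proposition 11.** *For every $\Omega$ and $d\ge J-1$, we have $\mathcal R_m(\mathcal P_D)\ge c\,(m\log m)^{-2\beta/(2\beta+d)}$.*

*Proof.* Let $\psi\ge0$ be smooth and supported in $[-1,1]^d$, with integer translates summing to one. Put $h=(m\log m)^{-1/(2\beta+d)}$, $\delta=\kappa h^\beta$ and

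$$\theta(u)=\delta\sum_j\xi_j\psi(u/h-j).$$

Here $j$ runs over the translates meeting the cube, and the $\xi_j$ are independent uniform signs.

Complete $z$ to a basis $z,w_2,\dots,w_{J-1}$ of the vectors with coordinate sum zero. With $\bar p$ the center of $\Delta$ and small constants $\lambda,\varepsilon$, set

$$p(i,u)=\bar p+\lambda s(i,u)z+\lambda\varepsilon\sum_{k=2}^{J-1}u_kw_k,\qquad s(i,u)=u_1-\tfrac12+(-1)^i\theta(u).$$

For small $\kappa$ we have $|\partial\theta/\partial u_1|\le\frac12$, so these distributions lie in $\mathcal P_D$. Moreover,

$$Q(f)=Q^\circ(f)+\lambda\,\mathbb E[s(x)G(x)],\qquad G(x)=\mathbb E\big[\omega(p(x'),z)\operatorname{sgn}(f(x)-f(x'))\,\big|\,x\big],$$

where $Q^\circ$ corresponds to $s=0$ and $|Q^\circ|\le C\lambda\varepsilon$. For fixed $f$, the function $G$ does not depend on $\xi$. A measure-preserving exchange of scores between points with equal $u_2,\dots,u_d$ preserves $Q^\circ$ and exchanges the values of $G$.

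Write $u^+=(u_1+\delta,u_2,\dots,u_d)$; integrals involving $u^+$ run over $u_1\le1-\delta$. Let $G_{\rm ev}$ and $G_{\rm od}$ be the sums of $G$ over even and odd cubes, and put

$$g_+(u)=\big(G_{\rm od}(u^+)-G_{\rm ev}(u)\big)_+,\qquad g_-(u)=\big(G_{\rm ev}(u^+)-G_{\rm od}(u)\big)_+.$$

At most $K=2^{d+1}$ signs affect $\theta(u)$ or $\theta(u^+)$. Let $S_\pm(u)$ be the event that all of them equal $\pm1$.

On $S_+(u)$, the value of $s$ at $u$ in an even cube exceeds its value at $u^+$ in an odd cube by $\delta$. Exchange these scores wherever this increases $Q$. Doing the same separately for $S_-$, with the parities reversed, we get

$$\mathcal E(f)\ge\frac{\lambda\delta}8\int\big(g_+\mathbf 1_{S_+}+g_-\mathbf 1_{S_-}\big)\,du. \tag{12}$$

Put $\Gamma=G_{\rm ev}+G_{\rm od}$. The ranking function $u_1$ has $Q\ge\lambda(c_0/6-C\varepsilon-C\delta)$. Hence every $f$ with $\mathcal E(f)\le\lambda c_0/12$ has $\int(u_1-\frac12)\Gamma\,du\ge c$. For such $f$, summation by parts gives

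$$\int(g_++g_-)\,du\ge\int\frac{u_1(1-u_1)}2\big(\Gamma(u^+)-\Gamma(u)\big)\,du\ge c\delta-C\delta^2. \tag{13}$$

Let $\mathcal A$ be the event that no change of at most $K$ signs of $\xi$ lowers the log-likelihood of $\mathbf z$ by more than 1. There are polynomially many such changes. Each log-likelihood ratio is a sum of independent terms bounded by $C\delta$, with total mean and variance at most $Cm\delta^2h^d=C\kappa^2/\log m$. For small $\kappa$, Bernstein's inequality and a union bound give $\mathbb P(\mathcal A)\ge3/4$.

Now take $f=f_{\mathbf z}$. Setting the relevant signs to $\pm1$ is at most a $2^K$-to-one map. Consequently,

$$\mathbb E[g_\pm(u)\mathbf 1_{S_\pm(u)}]\ge e^{-1}2^{-K}\,\mathbb E[g_\pm(u)\mathbf 1_{\mathcal A}].$$

If $\mathcal E(f_{\mathbf z})>\lambda c_0/12$ with probability at least $1/4$, the claim is immediate. Otherwise $\mathcal A$ and (13) hold together with probability at least $1/2$, and (12) gives $\mathbb E\,\mathcal E(f_{\mathbf z})\ge c\delta^2$. $\square$

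## 5. Minimax rates

**Theorem 12.** *In the setting of Section 4, put $\gamma=\beta/(2\beta+d)$.*

*(i) If $\operatorname{rank}\Omega=2$, then $\mathcal R_m(\mathcal P_N)$ lies between $c(m\log m)^{-2\gamma}$ and $Cm^{-2\gamma}$. The same holds for $\mathcal R_m(\mathcal P_D)$ if $d\ge J-1$.*

*(ii) If $\operatorname{rank}\Omega\ge4$, then*

$$cm^{-\gamma}\le\mathcal R_m(\mathcal P_N)\le Cm^{-\gamma}.$$

*(iii) If $\operatorname{rank}\Omega\ge4$ and $d\ge J-1$, then*

$$c\big((m\log m)^{-2\gamma}+m^{-1/2}\big)\le\mathcal R_m(\mathcal P_D)\le C\big(m^{-2\gamma}\log m+m^{-1/2}\log^{3/2}m\big),$$

*and the upper bound is attained by LFS.*

*Proof.* The lower bounds follow from Theorem 9 and Propositions 10 and 11. For $\mathcal P_N$ in (i), apply Proposition 11 to two of the labels and recall that (D) implies (N).

For the upper bounds, estimate each $p_k$ by local polynomials from half of the sample and project the result onto $\Delta$. By [5], Theorem 3.2, the resulting pilot satisfies

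$$\mathbb P\{|\hat p(x)-p(x)|\ge t\}\le C\exp(-cm^{2\gamma}t^2)$$

for almost all $x$ and all $t>0$. Proposition 1 now gives (i).

For (ii), maximize $\hat Q$ to within $1/m$. By (2), the excess risk is at most $2\,\mathbb E|\hat p-p|+1/m$.

For (iii), take $\sigma=C_1m^{-\gamma}\sqrt{\log m}$ with $C_1$ large. The expectation of the left side of (5) over the pilot is then at most $m^{-2}$. By Markov's inequality, (5) fails with probability at most $1/m$. Apply Theorem 7 to the other half of the sample. $\square$

**Remark 4.** Only the upper bound in (ii) uses knowledge of $\rho_X$. The lower bounds carry over to any larger class of distributions. We have not closed the logarithmic gaps in (i) and (iii), and we have not proved Theorem 9 for $\beta<1$ or for a marginal with connected support.

## References

[1] G. Kriukova, O. Panasiuk, S. V. Pereverzyev, P. Tkachenko, A linear functional strategy for regularized ranking, RICAM-Report 2015-13 (2015).

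[2] R. Anderssen, The linear functional strategy for improperly posed problems, in: Inverse Problems, Birkhäuser, 1986, pp. 11–30.

[3] S. Clémençon, G. Lugosi, N. Vayatis, Ranking and empirical minimization of U-statistics, Ann. Statist. 36 (2008) 844–874.

[4] S. Clémençon, S. Robbiano, Minimax learning rates for bipartite ranking and plug-in rules, in: Proc. ICML, 2011.

[5] J.-Y. Audibert, A. B. Tsybakov, Fast learning rates for plug-in classifiers, Ann. Statist. 35 (2007) 608–633.

[6] K. Uematsu, Y. Lee, Statistical optimality in multipartite ranking and ordinal regression, IEEE Trans. Pattern Anal. Mach. Intell. 37 (2015) 1080–1094.

[7] S. Clémençon, S. Robbiano, N. Vayatis, Ranking data with ordinal labels: optimality and pairwise aggregation, Machine Learning 91 (2013) 67–104.

[8] S. Clémençon, M. Achab, Ranking data with continuous labels through oriented recursive partitions, arXiv:1801.05772.

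[9] W. Cohen, R. Schapire, Y. Singer, Learning to order things, J. Artif. Intell. Res. 10 (1999) 243–270.

[10] J. C. Duchi, L. Mackey, M. I. Jordan, The asymptotics of ranking algorithms, Ann. Statist. 41 (2013) 2292–2323.

[11] A. Rajkumar, V. Veerathu, A. B. Mir, A theory of tournament representations, arXiv:2110.05188.

[12] A. R. Luedtke, M. J. van der Laan, Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy, Ann. Statist. 44 (2016) 713–742.

[13] P. Diaconis, R. L. Graham, Spearman's footrule as a measure of disarray, J. Roy. Statist. Soc. B 39 (1977) 262–268.

[14] A. N. Kolmogorov, V. M. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces, Uspekhi Mat. Nauk 14 (1959) 3–86.

[15] S. van de Geer, Empirical Processes in M-Estimation, Cambridge University Press, 2000.

[16] F. Bauer, S. Pereverzev, L. Rosasco, On regularization algorithms in learning theory, J. Complexity 23 (2007) 52–72.

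[17] A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
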